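# A SHORT PROOF OF CONVERGENCE FOR THE PARTIALLY SIMULTANEOUS HILDRETH METHOD IN THE FEASIBLE CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang proved that a partially simultaneous form of Hildreth's algorithm converges to the minimum norm solution of a finite consistent system of linear inequalities. He assumed almost cyclic control, relaxation parameters bounded away from 0 and 2, and positive weights bounded away from 0. We prove his theorem by applying one elementary inequality twice. The proof needs only that the relaxation parameters stay uniformly below 2 and that, for each row, the products of weight and relaxation parameter have infinite sum.

AMS Subject Classification: 65F10, 90C20.
Key words: Hildreth's algorithm, row-action method, quasi-Fejér sequence.

## 1. Introduction

The point of least norm in a polyhedron often has to be computed from a very large and sparse system of inequalities, for example in image reconstruction. Hildreth's method [6] does this by reading one inequality at a time and keeping one nonnegative multiplier for each. Lent and Censor [11] added relaxation parameters and almost cyclic control. Iusem and De Pierro [7] gave a version that treats all inequalities at once. Yang [13] joined the two by treating a block of inequalities at each step, and proved convergence in the feasible case.

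Two lines of proof are well established for such methods. Yang follows that of Lent and Censor. The duality theorem shows that the steps tend to zero, the Kuhn–Tucker conditions show that each iterate is optimal for a perturbed polyhedron, the control forces the perturbations to vanish, and Hoffman's error bound completes the argument.

The other line goes back to Bregman [2] and avoids Hoffman's bound; see Censor and Zenios [4, Chapter 6], and Tseng and Bertsekas [12] for general dual ascent methods. One shows that the dual function increases and that the steps tend to zero. One then follows a convergent subsequence through a sweep of the rows, to prove that its limit is feasible and satisfies complementary slackness, and finally passes to the whole sequence. Among later results, Kiwiel [10] allows the rows to be taken in a free order, for general strictly convex costs, and Katsekpor [9] treats a strongly underrelaxed sequential Hildreth method.

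In this paper we prove first that the iterates converge, with no assumption on the control. A one-step inequality, applied at a feasible point, shows that the iterates are bounded and that a certain series converges. Applied at a cluster point, the same inequality shows that the iterates converge to that point. The limit is then identified by looking at one scalar recursion for each row. We need no duality theorem, perturbed polyhedra or error bound. The tracking of iterates through a sweep, which both lines of proof above require, disappears too, and with it the almost cyclicality constant and the lower bounds on the parameters.

Several ingredients are borrowed. Lemma 2 is the usual dual ascent estimate, written in terms of distances. The plan of proving convergence by an estimate near a cluster point, and then identifying the limit through divergent sums of weights, is that of Aharoni and Censor [1] for the feasibility problem, where there are no multipliers; see also [3]. Summable errors are handled as in the theory of quasi-Fejér sequences [5]. Iusem and De Pierro [8], in their study of the rate of convergence, showed that Hildreth's iterates are eventually Fejér monotone with respect to the solution. What makes the present proof short is the observation (3.3) below: near any point, the multiplier term in the one-step inequality is bounded by a multiple of the term of the convergent series.

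## 2. The partially simultaneous (PSIRA) algorithm

Let $A$ be an $m\times n$ matrix with nonzero rows $a_i$, $i\in I\equiv\{1,\dots,m\}$, and let $b\in R^m$. Write
$$s(x)\equiv b-Ax,\qquad S\equiv\{x\in R^n \mid s(x)\ge 0\}.$$
The problem, in the Euclidean norm, is
$$\min \tfrac12\|x\|^2\quad\text{such that } x\in S. \tag{2.1}$$

Step $k$ of the algorithm uses a nonempty block $J_k\subset I$, a relaxation parameter $r^{(k)}>0$, and weights $\lambda_i^{(k)}$ which are positive for $i\in J_k$, vanish for $i\notin J_k$, and have sum 1. The sequence $\{J_k\}$ is the *control*.

**PSIRA Algorithm** [13].

*Initialization:* Choose any $z^{(0)}\in R^m$ with $z^{(0)}\ge0$, and put $x^{(0)}=-A^tz^{(0)}$.

*Typical step:*
$$x^{(k+1)}=x^{(k)}+A^td^{(k)},\qquad z^{(k+1)}=z^{(k)}-d^{(k)},$$
where $d_i^{(k)}=\lambda_i^{(k)}c_i^{(k)}$ and
$$c_i^{(k)}=\begin{cases}\min\left\{\dfrac{z_i^{(k)}}{\lambda_i^{(k)}},\ r^{(k)}\dfrac{s_i(x^{(k)})}{\|a_i\|^2}\right\}&\text{if } i\in J_k,\\[2mm] 0&\text{if } i\notin J_k.\end{cases}$$

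We abbreviate
$$t_i^{(k)}\equiv \frac{r^{(k)}\lambda_i^{(k)}}{\|a_i\|^2},\qquad g_k\equiv\langle d^{(k)},s(x^{(k)})\rangle .$$

LEMMA 1. *For all $k$ we have $x^{(k)}=-A^tz^{(k)}$, $z^{(k)}\ge0$, and*
$$d_i^{(k)}=\min\{z_i^{(k)},\ t_i^{(k)}s_i(x^{(k)})\}\quad\text{for all } i\in I, \tag{2.2}$$
$$g_k=\sum_{i\in I}|d_i^{(k)}|\,|s_i(x^{(k)})|. \tag{2.3}$$

**Proof.** A step leaves $x+A^tz$ unchanged. If $z^{(k)}\ge0$, then (2.2) is the definition for $i\in J_k$ and reads $0=0$ for $i\notin J_k$. It gives $z^{(k+1)}\ge0$, so both statements hold by induction. By (2.2), $d_i^{(k)}$ is zero or has the sign of $s_i(x^{(k)})$, which gives (2.3). ∎

## 3. The convergence theorem

THEOREM 1. *Assumptions:*

(1) *$S\neq\emptyset$, and $a_i\ne0$ for all $i\in I$;*

(2) *there is an $\varepsilon>0$ such that $0<r^{(k)}\le2-\varepsilon$ for all $k$;*

(3) *$\sum_{k=0}^\infty r^{(k)}\lambda_i^{(k)}=\infty$ for every $i\in I$.*

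*Conclusion: For every $z^{(0)}\ge0$, the iterates $x^{(k)}$ of the PSIRA algorithm converge to the unique solution of (2.1).*

REMARK 1. This contains Yang's theorem [13, Theorem 1]. Besides (1), he assumes that there are $\varepsilon_1,\varepsilon_2,\varepsilon_3>0$ with $\varepsilon_1\le r^{(k)}\le2-\varepsilon_2$ and $\lambda_i^{(k)}>\varepsilon_3$ for all $k$ and all $i\in J_k$. He also assumes that the control is *almost cyclic*: the $J_k$ belong to a fixed family $\Pi$ of blocks covering $I$, and there is a $C$ with $\Pi\subset\{J_{k+1},\dots,J_{k+C}\}$ for all $k$. Then (2) holds with $\varepsilon=\varepsilon_2$. Each $i$ lies in $J_k$ for infinitely many $k$, and $r^{(k)}\lambda_i^{(k)}>\varepsilon_1\varepsilon_3$ for these $k$, so (3) holds as well.

REMARK 2. Neither (2) nor (3) can be omitted. For the single constraint $-x\le-1$ on the real line, with $z^{(0)}=0$, the solution is 1 and
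$$x^{(k+1)}=\max\{0,\ x^{(k)}+r^{(k)}(1-x^{(k)})\}.$$
If $r^{(k)}=2$, the iterates alternate between 0 and 2. If $r^{(k)}=2^{-k-2}$, they never exceed $1/2$.

The proof of Theorem 1 rests on the following inequality, in which $y$ need not be feasible.

LEMMA 2. *Under assumption (2), for all $k$ and all $y\in R^n$,*
$$\|x^{(k+1)}-y\|^2+\varepsilon g_k\le\|x^{(k)}-y\|^2+2\langle d^{(k)},s(y)\rangle. \tag{3.1}$$

**Proof.** Since $z^{(k)}\ge0$, the number $c_i^{(k)}$ lies between 0 and $r^{(k)}s_i(x^{(k)})/\|a_i\|^2$. Hence $[c_i^{(k)}]^2\|a_i\|^2\le r^{(k)}c_i^{(k)}s_i(x^{(k)})$, and the convexity of $\|\cdot\|^2$ gives
$$\|A^td^{(k)}\|^2=\Big\|\sum_{i\in I}\lambda_i^{(k)}c_i^{(k)}a_i\Big\|^2\le\sum_{i\in I}\lambda_i^{(k)}[c_i^{(k)}]^2\|a_i\|^2\le r^{(k)}g_k\le(2-\varepsilon)g_k.$$
Also, $A(x^{(k)}-y)=s(y)-s(x^{(k)})$, so
$$\langle A^td^{(k)},x^{(k)}-y\rangle=\langle d^{(k)},s(y)\rangle-g_k.$$
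Now expand $\|x^{(k+1)}-y\|^2=\|(x^{(k)}-y)+A^td^{(k)}\|^2$. ∎

**Proof of Theorem 1.**

(a) *The iterates are bounded and $\sum_k g_k<\infty$.* Take $w\in S$ and sum (3.1) with $y=w$ over the first $k$ steps. Since $\sum_{j<k}d^{(j)}=z^{(0)}-z^{(k)}\le z^{(0)}$ and $s(w)\ge0$,
$$\|x^{(k)}-w\|^2+\varepsilon\sum_{j<k}g_j\le\|x^{(0)}-w\|^2+2\langle z^{(0)},s(w)\rangle .$$
The right side does not depend on $k$, and $g_j\ge0$ by (2.3).

(b) *The iterates converge.* By (a) they have a cluster point $y$. Choose $\delta>0$ so that
$$|s_i(y)|\le2|s_i(x)|\quad\text{for all } i\in I,\text{ whenever }\|x-y\|^2<\delta. \tag{3.2}$$
This is no condition if $s_i(y)=0$, and holds for small $\delta$ by continuity otherwise. By (2.3),
$$\langle d^{(k)},s(y)\rangle\le2g_k\quad\text{whenever }\|x^{(k)}-y\|^2<\delta. \tag{3.3}$$
Put $u_k\equiv\min\{\delta,\|x^{(k)}-y\|^2\}$. Then
$$u_{k+1}\le u_k+4g_k\quad\text{for all } k,$$
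by (3.1) and (3.3) if $u_k<\delta$, and trivially if $u_k=\delta$. So the sequence $u_k+4\sum_{j\ge k}g_j$ is nonincreasing. It tends to 0 along a subsequence, because $y$ is a cluster point, and hence it tends to 0. Thus $x^{(k)}\to y$.

(c) *The limit solves (2.1).* Fix $i\in I$. We have $s_i(x^{(k)})\to s_i(y)$ by (b), and $\sum_kt_i^{(k)}=\infty$ by (3).

If $s_i(y)<0$, then (2.2) and (2.3) give $g_k\ge t_i^{(k)}s_i(x^{(k)})^2$ for all large $k$. This makes $\sum_k g_k$ diverge, contrary to (a). Hence $y\in S$.

If $s_i(y)>0$, write (2.2) as
$$z_i^{(k+1)}=\max\{0,\ z_i^{(k)}-t_i^{(k)}s_i(x^{(k)})\}.$$
From some step on, the amounts subtracted are nonnegative, and their sum is infinite. So $z_i^{(k)}$ eventually reaches 0 and stays there.

It follows that $\langle z^{(k)},s(y)\rangle=0$ for all large $k$. For these $k$ and every $w\in S$, Lemma 1 gives
$$\langle x^{(k)},w-y\rangle=\langle z^{(k)},s(w)-s(y)\rangle=\langle z^{(k)},s(w)\rangle\ge0 .$$
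In the limit $\langle y,w-y\rangle\ge0$, that is, $\|w\|^2\ge\|y\|^2+\|w-y\|^2$. Therefore $y$ is the unique point of least norm in $S$. ∎
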